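\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\calT}{\mathcal T}

\begin{document}
\title[Logarithmic dissipation laws]{Logarithmic dissipation laws for single-input irreversible port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much entropy an irreversible port-Hamiltonian system must produce to pass, in a long time $\tau$, between two equilibria that no quasi-static process connects. We consider smooth systems with a compact state constraint and one bounded input, transversal to the manifold of equilibria. In dimension at least three, almost every target costs at least $c(\log\tau)^2/\tau$, so that the classical $1/\tau$ law is exceptional. In the basin of a nondegenerate sink of the quasi-static flow, and under an explicit condition on the spectrum and the endpoints, this rate is attained. We then determine the exact constant and show that optimal solutions use the sink as a turnpike. For analytic planar systems we classify the decay rates, which include $\tau^{-1/3}$ and $\tau^{-3/11}$. All these rates occur for heat exchangers with suitable ports.
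\end{abstract}

\maketitle

\section{Introduction}

Irreversible port-Hamiltonian systems (IPHS) encode both the conservation of energy and the production of entropy \cite{RMS}. Maschke, Philipp, Schaller, Worthmann and Faulwasser \cite{MPSWF} showed that, under reachability and boundedness assumptions, their entropy-optimal and exergy-optimal trajectories have a turnpike at the manifold $\calT$ of thermodynamic equilibria. Further manifold turnpike theorems are given in \cite{PSWFM,Karsai}. These results rest on a bound for the dissipation that is uniform in the horizon $\tau$.

Finite-time thermodynamics predicts more, namely a dissipation of order $1/\tau$, with a squared thermodynamic length as the constant \cite{SB,SC}. Recent work treats partial control \cite{SS} and bounded controls \cite{PPP}. It is also known that constraints can make dissipation unavoidable \cite{KW}, that the length can diverge at phase transitions \cite{BR}, and that the prediction can fail for quantum systems \cite{Sor}. The $1/\tau$ law, like quasi-static deformation in control theory \cite{CT}, presupposes a path of equilibria along which the input can slowly move the system.

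For an IPHS with one input, however, $\calT$ is a hypersurface, whereas slow driving follows the orbits of a single vector field $X$. This raises a question that appears not to have been studied: \emph{what does it cost to change from one orbit to another, and where on $\calT$ is the change made?} We study it for smooth systems with a compact state constraint and a bounded input of either sign that is transversal to $\calT$. The results are as follows.
\begin{itemize}
\item From any initial equilibrium, all targets outside a set of Hausdorff dimension at most one cost at least $c(\log\tau)^2/\tau$ for large $\tau$ (Theorem~\ref{thm:lower}).
\item Suppose that the admissible equilibria lie in the basin of a nondegenerate sink $x_*$ of $X$. For regular pairs of endpoints that satisfy an explicit criterion, the minimal entropy production is
\[
\frac1\tau\Big(\frac2\mu\log\frac{\tau}{\log\tau}+O(1)\Big)^2,
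\]
where $\mu$ is one of the two slowest contraction rates at $x_*$. For the other regular pairs it stays bounded away from zero, under a sign condition that is automatic in dimensions two and three (Theorem~\ref{thm:main}).
\item When the criterion holds, optimal trajectories stay near $x_*$ except for a time of exact order $\tau/\log\tau$ (Theorem~\ref{thm:turnpike}).
\item For analytic planar systems whose equilibria form a line, we list all decay rates between points at which $X\ne0$ (Theorem~\ref{thm:plane}).
\end{itemize}
The mechanism is that the orbits of $X$ crowd together near $x_*$, so that a tiny amount of dissipation there changes the orbit. The displacement is quadratic in the driving force. Quadratic drifts are familiar as obstructions to small-time controllability \cite{BM}; here they provide controllability in long time. We also use Hartman's linearization theorem \cite{Hartman} and the oscillation argument behind Brammer's theorem on positive controls \cite{Brammer}.

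\medskip
\noindent\textbf{Notation.} Gradients are written $F_x$, and $\{S,H\}_J=S_x^\top JH_x$. The letters $c,C$ denote positive constants that are independent of the horizon and of the trajectory. We write $a\asymp b$ if $cb\le a\le Cb$.

\section{Irreversible port-Hamiltonian systems with one input}

Let $n\ge2$ and $d=n-1$. As in \cite{MPSWF}, an IPHS on $\R^n$ is given by
\begin{equation}\label{eq:iphs}\tag{IPHS}
\dot x=\gamma(x)\{S,H\}_J(x)\,JH_x(x)+g(x)u,\qquad u(t)\in\mathbb U,
\end{equation}
with energy $H$, entropy $S$, a skew-symmetric matrix $J$ and a function $\gamma>0$. Throughout, the input is scalar. We abbreviate
\[
v=\sqrt\gamma\,\{S,H\}_J,\qquad f=\sqrt\gamma\,JH_x,\qquad \calT=\{x:v(x)=0\}.
\]
Then $\dot x=vf+gu$. With the outputs $y_H=g^\top H_x$ and $y_S=g^\top S_x$, the balance equations are $\dot H=y_Hu$ and $\dot S=v^2+y_Su$.

\subsection{Example: Heat exchanger with a pump}

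Consider $n$ compartments with entropies $S_i$ and temperatures $T_i=e^{S_i}$, so that $S=\sum S_i$ and $H=\sum T_i$. The first two share a wall of unit conductance. Thus $\gamma=1/(T_1T_2)$ and $JH_x=(-T_2,T_1,0,\dots,0)^\top$. In the coordinates
\[
\vartheta=\tfrac12(S_1-S_2),\qquad \zeta=\big(\tfrac12(S_1+S_2),S_3,\dots,S_n\big)^\top
\]
we have $v=2\sinh\vartheta$. Let the port pump entropy from the second compartment to the first, and let it also exchange entropy with the surroundings at rates that are linear in $\zeta$. This gives
\begin{equation}\label{eq:heat}
\dot\vartheta=-v\cosh\vartheta+u,\qquad \dot\zeta=\tfrac12v^2e_1+uB\zeta,\qquad B\in\R^{d\times d}.
\end{equation}
For $n=2$ this is the heat exchanger of \cite{MPSWF} with a different port.

\subsection{Optimal control problem}

Fix a compact set $K\subset\R^n$ and points $x^0,x^1\in K\cap\calT$. A \emph{transition} is a solution of \eqref{eq:iphs} with values in $K$ such that $x(0)=x^0$ and $x(\tau)=x^1$. Its entropy production, and the minimal entropy production, are
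\[
\sigma=\int_0^\tau v(x(t))^2\,dt,\qquad \Sigma_\tau=\Sigma_\tau(x^0,x^1)=\inf\sigma ,
\]
with $\inf\emptyset=\infty$. A finite infimum is attained when $\mathbb U$ is compact and convex, by Filippov's theorem. Since one can rest at $x^1$ with $u=0$, the value $\Sigma_\tau$ is nonincreasing in $\tau$.

By the balance equations, the cost $\int(\alpha_1y_H-\alpha_2T_0y_S)u\,dt$ of \cite{MPSWF} equals $\alpha_2T_0\sigma$ plus a function of the endpoints. Hence the results below apply to that cost whenever $\alpha_2>0$. The state constraint takes the place of the assumption in \cite{MPSWF} that optimal trajectories remain in a compact set.

\section{Logarithmic laws and turnpikes towards a neutral equilibrium}

The following is assumed in all statements.

\begin{assum}\label{as:basic}
\begin{enumerate}
\item[(a)] $H$, $S$, $\gamma$ and $g$ are smooth.
\item[(b)] $\mathbb U$ is a compact interval with $0$ in its interior.
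\item[(c)] $v_x^\top g\ne0$ on $\calT$.
\end{enumerate}
\end{assum}

By (c), $\calT$ is a hypersurface to which $g$ is transversal, a situation singled out in the conclusion of \cite{MPSWF}. Moreover, $|v|\asymp\dist(\cdot,\calT)$ on $K$. Therefore $\Sigma_\tau$ also gives the exact order of the turnpike integral $\int_0^\tau\dist^2(x(t),\calT)\,dt$ along optimal transitions.

\begin{defn}
The \emph{quasi-static field} is the tangent vector field
\[
X=f-\frac{v_x^\top f}{v_x^\top g}\,g\qquad\text{on }\calT .
\]
Its flow is denoted by $\varphi_\xi$. A zero of $X$ is called a \emph{neutral equilibrium}.
\end{defn}

At a neutral equilibrium with $JH_x\neq0$, the vector $g$ is a multiple of $JH_x$, so both outputs vanish. The next lemma factors out the input direction, as in Goh's transformation, and allows us to treat $v$ as the control.

\begin{lem}\label{lem:nf}
Near $\calT$ there is a smooth retraction $z$ onto $\calT$, constant along the integral curves of $g$, such that $(z,v)$ are coordinates and
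\begin{equation}\label{eq:nf}
\dot z=vX(z)+v^2Y(z,v)
\end{equation}
with a smooth map $Y$. These objects are analytic if the data are. Moreover, for each compact neighborhood $K'$ of $K\cap\calT$ in $\calT$ there are $\sigma_0,\eta,C>0$ with the following properties.
\begin{enumerate}
\item[(i)] Every transition with $\sigma\le\sigma_0$ stays in the coordinate domain and satisfies $z(t)\in K'$ and $|v(t)|\le C\sigma^{1/3}$.
\item[(ii)] If $v(\cdot)$ is Lipschitz with $|v|,|\dot v|\le\eta$, and $z(\cdot)$ solves \eqref{eq:nf} in $K'$, then $(z,v)$ solves \eqref{eq:iphs} for a control with values in $\mathbb U$.
\end{enumerate}
\end{lem}
\begin{proof}
See the appendix.
\end{proof}

Along a transition we write $\xi(t)=\int_0^tv$. The thermodynamic length of the transition is $\int_0^\tau|v|$, which is at most $\sqrt{\tau\sigma}$ by the Cauchy--Schwarz inequality, cf.\ \cite{SB}.

Fix $K'$ as in Lemma~\ref{lem:nf}. By Gronwall's inequality there is $\Lambda>0$ such that
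\begin{equation}\label{eq:Lambda}
\|D\varphi_\xi(p)\|\le Ce^{\Lambda|\xi|}
\end{equation}
whenever the orbit segment from $p$ to $\varphi_\xi(p)$ lies in $K'$.

\begin{thm}\label{thm:lower}
Let $x^0\in K\cap\calT$. For all $x^1\in K\cap\calT$ outside a set of Hausdorff dimension at most one,
\[
\liminf_{\tau\to\infty}\frac{\tau\,\Sigma_\tau(x^0,x^1)}{(\log\tau)^2}\ge\frac1{\Lambda^2}.
\]
In particular, if $n\ge3$, this holds for almost every $x^1\in K\cap\calT$.
\end{thm}

\begin{proof}
Cut off $X$ outside a neighborhood of $K'$, so that it is bounded and complete. If the inequality fails at $x^1$, there are a rational number $a\in(0,1/\Lambda)$ and transitions with arbitrarily large $\tau$ and $\sqrt{\tau\sigma}\le a\log\tau$. It suffices to treat one value of $a$. By Lemma~\ref{lem:nf}(i), applied to a smaller neighborhood, $z(t)$ lies in a fixed compact subset of the interior of $K'$ when $\tau$ is large.

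Put $Z(t',t)=\varphi_{\xi(t')-\xi(t)}(z(t))$. Then $Z(t',t')=z(t')$, and \eqref{eq:nf} gives
\[
\partial_tZ(t',t)=v(t)^2\,D\varphi_{\xi(t')-\xi(t)}(z(t))\,Y(z(t),v(t)).
\]
Let $\bar t\le\tau$ be maximal with $Z([0,\bar t]^2)\subset K'$. For $t,t'\le\bar t$, the orbit segment from $z(t)$ to $Z(t',t)$ is contained in $Z([0,\bar t],t)$. Hence \eqref{eq:Lambda} applies, and for large $\tau$
\[
|Z(t',t)-z(t')|\le C\tau^{a\Lambda}\sigma\le\tau^{-\beta},\qquad\beta=\tfrac12(1-a\Lambda).
\]
Thus $Z([0,\bar t]^2)$ lies in the interior of $K'$, which forces $\bar t=\tau$. Taking $(t',t)=(\tau,0)$ gives $|x^1-\varphi_{\xi(\tau)}(x^0)|\le\tau^{-\beta}$.

Consequently, for infinitely many integers $N=\lfloor\log\tau\rfloor$, the point $x^1$ is within $e^{-\beta N}$ of the arc $\{\varphi_\xi(x^0):|\xi|\le a(N+1)\}$. This arc has length $O(N)$, so its neighborhood is covered by $O(Ne^{\beta N})$ balls of radius $2e^{-\beta N}$. For every $\alpha>1$ the series $\sum_NNe^{\beta N(1-\alpha)}$ converges. Hence the set of such $x^1$ has zero $\alpha$-dimensional Hausdorff measure.
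\end{proof}

We next describe a situation in which the rate of Theorem~\ref{thm:lower} is attained.

\begin{assum}\label{as:sink}
There is a neutral equilibrium $x_*$ with the following properties, where $A=DX(x_*)$ and $b=Y(x_*,0)$.
\begin{enumerate}
\item[(a)] The eigenvalues $-\lambda_1,\dots,-\lambda_d$ of $A$ are simple. The numbers $\mu_j=\operatorname{Re}\lambda_j$ satisfy $0<\mu_1\le\dots\le\mu_d$, with equality only for conjugate pairs.
\item[(b)] The pair $(A,b)$ is controllable.
\item[(c)] $K\cap\calT$ lies in the basin of attraction $\mathcal B$ of $x_*$ under $X$. The interior of $K$ contains $x_*$ and the forward $X$-orbits of $x^0$ and $x^1$.
\end{enumerate}
\end{assum}

Conditions (a) and (b) persist under small smooth perturbations of the data. Sources of $X$ are covered too, since replacing $J$ by $-J$ reverses $X$ and leaves \eqref{eq:iphs} unchanged.

Hartman's theorem \cite{Hartman} states that, near a zero with Hurwitz Jacobian, the flow of a $C^2$ vector field is conjugate to its linearization by a $C^1$ diffeomorphism $w$. The formula $w(z)=e^{-\xi A}w(\varphi_\xi(z))$, with $\xi$ large, extends $w$ to a $C^1$ chart on all of $\mathcal B$, cf.\ \cite{LM}. We use eigencoordinates, so that $w$ takes values in the real $d$-dimensional space $V\subset\mathbb C^d$ in which conjugate eigenvalues have conjugate coordinates. By (b), the coordinates can be scaled so that \eqref{eq:nf} becomes
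\begin{equation}\label{eq:w}
\dot w=vAw+v^2G(w,v),
\end{equation}
where $A=-\operatorname{diag}(\lambda_j)$, the map $G$ is continuous, and $G(0,0)=b=(1,\dots,1)^\top$. We fix such a chart and take $K'\subset\mathcal B$. Let $w^0,w^1$ be the coordinates of $x^0,x^1$. Let
\[
r=\text{the largest index for which $\lambda_r$ is real},
\]
with $r=0$ if there is none.

\begin{defn}
Suppose that $w_1^0\ne0$ and $w^1_1\neq0$. Define the \emph{defect} $\Delta$ by
\[
\xi_0=\frac1{\mu_1}\log\frac{|w_1^0|}{|w_1^1|},\qquad \Delta=e^{-\xi_0A}w^1-w^0 .
\]
The pair $(x^0,x^1)$ is \emph{regular of index $k=1$} if $\Delta_1\ne0$, and \emph{regular of index $k=2$} if $\Delta_1=0\ne\Delta_2$.
\end{defn}

The defect vanishes exactly when the two points lie on one orbit. For $n\ge3$, almost every pair in $\mathcal B\times\mathcal B$ is regular. For $n=2$, regularity means that $x_*$ lies strictly between the two points. Note that $k=2$ forces $\lambda_1$ to be real, because otherwise $\Delta_2=\overline{\Delta_1}$.

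The following theorem is the main result.

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:sink} hold and let $(x^0,x^1)$ be regular of index $k$.
\begin{enumerate}
\item[(a)] If $k>r$, or if $k=r$ and $\Delta_r>0$, then
\[
\Sigma_\tau=\frac1\tau\Big(\frac2{\mu_k}\log\frac\tau{\log\tau}+O(1)\Big)^2\qquad\text{as }\tau\to\infty .
\]
\item[(b)] In the remaining cases $\inf_\tau\Sigma_\tau>0$, provided that
\begin{equation}\label{eq:sign}
G_r(w,0)>0\quad\text{at all points of $K\cap\calT$ with }w_1=\dots=w_r=0 .
\end{equation}
\end{enumerate}
\end{thm}

Since $G_r(0,0)=1$, condition \eqref{eq:sign} holds if $K$ is contained in a small neighborhood of $x_*$. It also holds if $r=d$, and so it is no restriction when $n\le3$.

\begin{proof}[Proof of (a)]
Put
\begin{equation}\label{eq:delta}
\mu=\mu_k,\qquad\delta=\frac2{\mu\tau}\log\frac\tau{\log\tau},\qquad\text{so that}\quad e^{-\mu\delta\tau/2}\asymp\delta .
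\end{equation}
The claim is equivalent to $\Sigma_\tau=\delta^2\tau+O(\delta)$.

\emph{Step 1: Lower bound.} As $\delta^2\tau\to0$, it suffices to consider transitions with $\sigma\le\sigma_0$. Let $\xi$ attain its maximum $s$ at time $t_*$. Define
\[
\epsilon(t)=\operatorname{sgn}(t_*-t),\qquad E=\int_0^\tau(v-\epsilon\delta)^2\,dt,\qquad \ell=s-\tfrac12\xi(\tau)\ge0,
\]
and write $\ell=\frac12\delta\tau+\omega$. Since $\int_0^\tau\epsilon v=2\ell$, expanding the square gives
\begin{equation}\label{eq:square}
\sigma=\delta^2\tau+4\delta\omega+E .
\end{equation}
By \eqref{eq:w} we have $\frac{d}{dt}(e^{\lambda_j\xi}w_j)=e^{\lambda_j\xi}v^2G_j$. Using $v^2\le2\delta\epsilon v+(v-\epsilon\delta)^2$ and $v=\dot\xi$, we obtain
\[
\big|e^{\lambda_j\xi(\tau)}w^1_j-w^0_j\big|\le C\int_0^\tau e^{\mu_j\xi}v^2\,dt\le Ce^{\mu_js}\Big(\frac{4\delta}{\mu_j}+E\Big).
\]
Consider the continuous function
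\[
D(\xi)=\max_{j\le k}e^{-\mu_j\xi/2}\big|e^{\lambda_j\xi}w_j^1-w_j^0\big|,\qquad\xi\in\R .
\]
Its term $j=1$ tends to infinity as $|\xi|\to\infty$ and can vanish only at $\xi_0$. Its term $j=k$ does not vanish at $\xi_0$. Hence $D\ge c$, and
\begin{equation}\label{eq:depth}
c\le D(\xi(\tau))\le Ce^{\mu\ell}(\delta+E)\le Ce^{\mu\omega}(1+E/\delta).
\end{equation}
Together with \eqref{eq:square}, this gives
\begin{equation}\label{eq:coercive}
\frac{\sigma-\delta^2\tau}{\delta}=4\omega+\frac E\delta\ge4\omega+ce^{-\mu\omega}-1\ge-C .
\end{equation}

\emph{Step 2: Positively spanning directions.} Under the hypothesis of (a), the pair $(k,r)$ is one of $(1,0)$, $(1,1)$, $(2,1)$, $(2,2)$. In each case $\lambda_j$ is real exactly for $j\le r$. We claim that the vectors $e^{\xi A}b$, $\xi>0$, and $-e_j$, $j\le r$, generate $V$ as a convex cone.

Otherwise, some nonzero real functional $w\mapsto\sum c_jw_j$ is nonnegative on all of them. Then $c_j\le0$ for $j\le r$, and $\sum c_je^{-\lambda_j\xi}\ge0$ for all $\xi>0$. Let $j$ be the first index with $c_j\ne0$. As $\xi\to\infty$, the leading term of this sum is negative if $j\le r$. If $j>r$, it is the oscillating function $2\operatorname{Re}(c_je^{-\lambda_j\xi})$. Both cases contradict nonnegativity.

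Finitely many of the vectors already generate $V$ as a cone. Hence there are distinct $s_1,\dots,s_I>0$ such that
\[
Q(a,\beta)=\sum_{i\le I}a_ie^{s_iA}b-\sum_{j\le r}\beta_je_j
\]
maps the nonnegative orthant of $\R^{I+r}$ onto $V$. Applying this to $-Q(1,\dots,1)$ shows that $\ker Q$ contains a vector with positive entries.

\emph{Step 3: A family of candidates.} Let $(a,\beta)$ range over a compact set $\mathcal P\subset(0,\infty)^{I+r}$, to be chosen in Step 4. All error terms below are uniform on $\mathcal P$ as $\tau\to\infty$.

Define $s$ by $e^{-\mu s}=\rho\delta$, where $\rho=\beta_r/\Delta_r$ if $k=r$ and $\rho=1$ otherwise. Put $\theta=0$ if $k=1$. If $k=2$, define $\theta$ by
\[
(e^{\mu_1\theta}-1)\,w_1^0=\beta_1\delta e^{\mu_1s}.
\]
The right-hand side is $O(\delta^{1-\mu_1/\mu_2})$, so $\theta$ exists for large $\tau$ and tends to zero. With $\xi_1=\xi_0+\theta$ we have
\begin{equation}\label{eq:gap}
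e^{(s-\xi_1)A}w^1-e^{sA}w^0=\delta\Big(\sum_{j\le r}\beta_je_j+R_0\Big),\qquad|R_0|\le|\Delta|+o(1).
\end{equation}
Indeed, the $j$th component of the left-hand side is $e^{-\lambda_js}\big(e^{\lambda_j\theta}(w_j^0+\Delta_j)-w_j^0\big)$. For $j<k$ this equals $\delta\beta_1$. For $j=k=r$ it equals $\delta(\beta_r+o(1))$. If $\mu_j=\mu$ and $k>r$, its modulus is $\delta(|\Delta_j|+o(1))$. If $\mu_j>\mu$, it is $o(\delta)$.

Set $\nu=(2s-\xi_1)/(\tau-2)$ and $t_1=1+s/\nu$. By \eqref{eq:delta}, $2s=\delta\tau+O(1)$, and so $\nu=\delta+O(1/\tau)$. Let $v_0$ consist of a trapezoid of height $\nu$ on $[0,t_1]$ and a trapezoid of height $-\nu$ on $[t_1,\tau]$, all four ramps having duration one. Their integrals are $s$ and $\xi_1-s$. We obtain $v$ from $v_0$ by adding, for each $i$, one period of the pulse
\[
\sqrt{2a_i\delta}\,\sin\big(2\pi(t-t_1+s_i/\nu)\big),
\]
starting at time $t_1-s_i/\nu$. For large $\tau$, the pulses occupy disjoint intervals in the first plateau. They have mean zero. Therefore $\xi(t_1)=s$, $\xi(\tau)=\xi_1$, $|v|+|\dot v|=O(\sqrt\delta)$, and
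\begin{equation}\label{eq:cost}
\sigma=\int_0^\tau v^2\,dt\le\nu^2\tau+\delta\sum_ia_i=\delta^2\tau+O(\delta).
\end{equation}

\emph{Step 4: Matching.} Fix a compact neighborhood of $x_*$ and of the two forward orbits that lies in $K$ and in the coordinate domain. Let $M$ bound $|G|$ there. Solve \eqref{eq:nf} forward from $x^0$ on $[0,t_1]$ and backward from $x^1$ on $[t_1,\tau]$. In the chart $w$, the solutions are
\begin{equation}\label{eq:voc}
\begin{aligned}
w^-(t)&=e^{\xi(t)A}w^0+\int_0^te^{(\xi(t)-\xi(t'))A}\,Gv^2\,dt',\\
w^+(t)&=e^{(\xi(t)-\xi(\tau))A}w^1-\int_t^\tau e^{(\xi(t)-\xi(t'))A}\,Gv^2\,dt'.
\end{aligned}
\end{equation}
The first terms lie on the forward orbits. In both integrals $\xi(t)-\xi(t')\ge-o(1)$, so the integrals are $O(\sigma)=o(1)$ as long as the solutions remain in the chosen neighborhood. By continuation, both solutions exist up to $t_1$ and stay in this neighborhood. They depend continuously on $(a,\beta)$, because \eqref{eq:nf} is smooth.

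During the $i$th pulse we have $s-\xi=s_i+o(1)$ and $(w^-,v)=o(1)$. Its contribution to $w^-(t_1)$ is therefore $\delta(a_ie^{s_iA}b+o(1))$. The remaining times contribute at most
\[
M\nu\int e^{-\mu_1(s-\xi)}|v_0|\,dt\le M\nu/\mu_1
\]
to each of the two integrals at $t=t_1$. Combining this with \eqref{eq:gap}, we find for large $\tau$
\[
\frac{w^-(t_1)-w^+(t_1)}{\delta}=Q(a,\beta)+R(a,\beta),\qquad|R|\le C_0:=|\Delta|+\frac{2M}{\mu_1}+1 .
\]
Here $R$ is continuous, and $C_0$ does not depend on $\mathcal P$.

By Step 2, $Q$ has an affine right inverse $\iota$ that maps the ball $\mathbb B=\{y\in V:|y|\le C_0\}$ into the open positive orthant. Choose $\mathcal P=\iota(\mathbb B)$. For every large $\tau$, Brouwer's theorem provides a fixed point $y$ of the map $-R\circ\iota:\mathbb B\to\mathbb B$. For $(a,\beta)=\iota(y)$ the two solutions agree at $t_1$. By Lemma~\ref{lem:nf}(ii) they form a transition, whose cost is bounded by \eqref{eq:cost}.
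\end{proof}

\begin{proof}[Proof of (b)]
Write $w'=(w_1,\dots,w_r)$ and $w''=(w_1,\dots,w_{r-1})$. We first construct a function that separates the endpoints.

If $r\ge2$, each nonzero orbit of $e^{\xi A}$ in the $w''$-space meets the unit sphere exactly once, and transversally. A smooth function $\phi$ on this sphere thus extends by the rule
\[
\phi(e^{\xi A}w'')=e^{-\mu_r\xi}\phi(w''),\qquad\phi(0)=0 .
\]
Differentiating gives $D\phi(e^{\xi A}w'')=O(e^{-(\mu_r-\mu_{r-1})\xi})$ for $|w''|=1$ and $\xi\ge0$. Hence the extension is $C^1$ with $D\phi(0)=0$. Let $\Phi$ be the extension of the constant $1$. If $r=1$, put $\phi=\Phi=0$.

We can choose $\phi$ so that $\psi=w_r+\phi(w'')$ satisfies $\psi(w^0)>0>\psi(w^0+\Delta)$:
\begin{itemize}
\item If $k<r$, the $w''$-components of $w^0$ and $w^0+\Delta$ are distinct and have the same nonzero $|w_1|$. They lie on different orbits, so both values of $\phi$ can be prescribed.
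\item If $k=r=2$, these components coincide and $\Delta_2<0$. We prescribe the value $-w_2^0-\Delta_2/2$.
\item If $k=r=1$, then $\Delta_1=-2w_1^0<0$, and $\psi=w_1$ works.
\end{itemize}
Since $w^1=e^{\xi_0A}(w^0+\Delta)$, there is $\varepsilon\in(0,1]$ with $\psi>\varepsilon\Phi$ at $x^0$ and $\psi<-\varepsilon\Phi$ at $x^1$.

For each constant $\alpha$, equation \eqref{eq:w} gives
\begin{equation}\label{eq:psi}
\tfrac{d}{dt}(\psi-\alpha\Phi)=-\mu_rv\,(\psi-\alpha\Phi)+v^2(D\psi-\alpha D\Phi)G .
\end{equation}
By \eqref{eq:sign}, compactness and Lemma~\ref{lem:nf}(i), there are $\eta_1,\sigma_1>0$ such that, along every transition with $\sigma\le\sigma_1$,
\begin{equation}\label{eq:pos}
(D\psi-\alpha D\Phi)G\ge0\qquad\text{whenever }|w'|\le\eta_1\text{ and }|\alpha|\le1 .
\end{equation}
Consider such a transition, and let $t_1<\tau$ be the last time with $\psi\ge\varepsilon\Phi$. If $|w'(t_1)|<\eta_1$, then by \eqref{eq:psi} and \eqref{eq:pos} this inequality would persist beyond $t_1$. Hence $|w'(t_1)|\ge\eta_1$. As $\psi=\varepsilon\Phi$ at $t_1$, and $\psi=\Phi=0$ implies $w'=0$, we get $\Phi>0$ at $t_1$. For $r=1$ this is impossible, so in that case $\Sigma_\tau\ge\sigma_1$.

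For $r\ge2$, let $t_2$ be the first time after $t_1$ with $\psi=-\varepsilon\Phi$. On $(t_1,t_2]$ we have $-\varepsilon\Phi\le\psi<\varepsilon\Phi$, and hence $\Phi>0$. The ratio $\alpha(t)=\psi/\Phi$ passes from $\varepsilon$ to $-\varepsilon$ and satisfies
\[
\dot\alpha=v^2\,\frac{(D\psi-\alpha D\Phi)G}{\Phi}.
\]
This is nonnegative when $|w'|\le\eta_1$. When $|w'|\ge\eta_1$ and $|\psi|\le\varepsilon\Phi$, compactness gives $\Phi\ge c$. Thus $\dot\alpha\ge-Cv^2$ on $[t_1,t_2]$, and $\sigma\ge2\varepsilon/C$.
\end{proof}

Every point of $\calT$ is an optimal steady state \cite{MPSWF}. Nevertheless, in case (a) the dynamic problem selects one of them.

\begin{thm}\label{thm:turnpike}
Under the hypotheses of Theorem~\ref{thm:main}(a), and for large $\tau$, every optimal transition satisfies
\[
|x(t)-x_*|\le C\exp\Big(-c\,\frac{\log\tau}{\tau}\min\{t,\tau-t\}\Big),\qquad0\le t\le\tau .
\]
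For fixed $0<\varepsilon<|x^0-x_*|$, the set of times with $|x(t)-x_*|>\varepsilon$ has measure $\asymp\tau/\log\tau$.
\end{thm}

\begin{proof}
We use the notation of Step 1. Since $\sigma\le\delta^2\tau+C\delta$, inequality \eqref{eq:coercive} shows that $\omega$ is bounded and that $E\le C\delta$. If $t'\le t\le t_*$ or $t_*\le t\le t'$, it follows that
\[
\xi(t)-\xi(t')\ge\delta|t-t'|-\sqrt{E|t-t'|}\ge\tfrac12\delta|t-t'|-C .
\]
Apply the first formula in \eqref{eq:voc} for $t\le t_*$ and the second for $t\ge t_*$. This gives
\[
|w(t)|\le Ce^{-\mu_1\delta\min\{t,\tau-t\}/2}+C\sigma .
\]
Furthermore, $\sigma+|v|\le C\sigma^{1/3}\le C\delta^{1/4}\le Ce^{-\mu_1\delta\tau/8}$. As $|x-x_*|\le C(|w|+|v|)$, the pointwise estimate follows, and with it the upper bound on the measure. For the lower bound, \eqref{eq:nf} yields
\[
|x(t)-x^0|\le C\int_0^t|v|\,dt'+C|v(t)|\le C\big(\delta t+\sqrt{\delta t}\big)+o(1).
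\]
Hence $|x(t)-x_*|>\varepsilon$ for all $t\le c/\delta$.
\end{proof}

\begin{rem}[Sharpness of Theorem~\ref{thm:lower}]
Under Assumption~\ref{as:sink}, let $n=3$, $r=0$ and $x^0=x_*$. The chart $w$ shows that \eqref{eq:Lambda} holds with $\Lambda=\mu_1$. Repeat Steps 3 and 4 with
\[
\delta=\frac1{\mu_1\tau}\log\frac\tau{\log\tau},\qquad s=1+\max_is_i,\qquad\xi_1=s+\frac{\log\delta}{\mu_1}.
\]
Again $2s-\xi_1=\delta\tau+O(1)$, and \eqref{eq:gap} holds with $|R_0|\le|w^1|$. We obtain $\Sigma_\tau\le(1+o(1))(\log\tau)^2/(\Lambda^2\tau)$ for every $x^1\in\calT$ near $x_*$. Thus the constant $\Lambda^{-2}$ cannot be increased in general.
\end{rem}

\section{Set-point transitions in the plane and for a heat exchanger}

In the plane, degenerate neutral equilibria can be treated as well. Let $n=2$, let the data be real analytic, and suppose that $\calT$ has a global analytic coordinate $z\in\R$. Orient it so that $x^0<x^1$.

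At a neutral equilibrium $z_*$, let $q\ge1$ be the order of vanishing of $X$, and put $\chi(v)=v^2Y(z_*,v)$. We call $z_*$ \emph{passable} if $\chi$ takes positive values arbitrarily close to $v=0$. In this case $p\ge2$ denotes the order of vanishing of $\chi$.

\begin{thm}\label{thm:plane}
In this setting, suppose that $x^0$ and $x^1$ are not neutral and that the arc $[x^0,x^1]$ lies in the interior of $K$. If the arc contains a neutral equilibrium that is not passable, then $\inf_\tau\Sigma_\tau>0$. Otherwise, as $\tau\to\infty$,
\[
\Sigma_\tau\asymp
\begin{cases}
\tau^{-1}&\text{if the arc contains no neutral equilibrium},\\
\tau^{-1}(\log\tau)^2&\text{if }m=0,\\
\tau^{-3/(3+2m)}&\text{if }m>0,
\end{cases}
\]
where $m$ is the maximum of $(q-1)(p+1)$ over the neutral equilibria on the arc.
\end{thm}

\begin{proof}
By analyticity, the arc contains finitely many neutral equilibria. If one of them is placed at $z=0$, equation \eqref{eq:nf} reads
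\begin{equation}\label{eq:local}
\dot z=vX(z)+\chi(v)+O(|z|v^2).
\end{equation}

\emph{Lower bounds.} We may assume that $\sigma$ is small. Since $|\dot z|\le C|v|$, we always have $\sqrt{\tau\sigma}\ge c$. If $0$ is not passable, then $\dot z\le C|z|$, so that $0$ cannot be reached from the left.

Let $0$ be passable and $0<\varepsilon<\varepsilon'\le x^1$. Integrate $\dot z/z$ over a time interval in which $z$ crosses $[\varepsilon,\varepsilon']$ without leaving it. By Lemma~\ref{lem:nf}(i) we have $\int|v|^p\le C\sigma^{(p+1)/3}$, and therefore
\[
\log\frac{\varepsilon'}{\varepsilon}\le C\Big((\varepsilon')^{q-1}\sqrt{\tau\sigma}+\frac{\sigma^{(p+1)/3}}{\varepsilon}+\sigma\Big).
\]
Take $\varepsilon=M\sigma^{(p+1)/3}$ with a large constant $M$. The choice $\varepsilon'=2\varepsilon$ gives $\tau\sigma^{1+2(q-1)(p+1)/3}\ge c$. The choice $\varepsilon'=x^1$ gives $\sqrt{\tau\sigma}\ge c\log(1/\sigma)$. Distinguishing the cases $\sigma\ge\tau^{-1/2}$ and $\sigma<\tau^{-1/2}$, we conclude from the latter that $\sigma\ge c(\log\tau)^2/\tau$.

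\emph{Upper bounds.} First consider an arc without neutral equilibria, and let $L$ be at least the integral of $1/|X|$ over it. Suppose that $\nu$ is small and that $|vY|\le\frac12|X|$ on the arc for $|v|\le\nu$. Let $v$ be a trapezoid of height $\nu\operatorname{sgn}X$ with ramps of duration one. Then $\dot z\ge\frac12|v||X|$ on the arc. By continuity, some length of the plateau takes the left endpoint exactly to the right one, and $\int|v|\le2L$. This transition takes time at most $2L/\nu+1$ and costs at most $2L\nu$. Choosing $\nu\asymp1/\tau$ settles the first case.

In the other cases, subdivide the arc at non-neutral points into pieces that contain one neutral equilibrium each. Consider one piece, with its neutral equilibrium at $0$. For small $h>0$ put
\[
\varepsilon=h^{(p+1)/3},\qquad L=\int_{|z|\ge\varepsilon}\frac{dz}{|X(z)|},\qquad\nu=\frac{c_0h}{L},
\]
the integral being taken within the piece. Then $L\asymp\varepsilon^{1-q}$ if $q\ge2$, and $L\asymp\log(1/h)$ if $q=1$. Hence $\nu\le Cc_0h\varepsilon^{q-1}$. Since $h^{p-1}\le\varepsilon$, we get
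\[
\nu^{p-1}+\nu|z|\le Cc_0|z|^q\qquad\text{for }|z|\ge\varepsilon .
\]
By \eqref{eq:local}, if $c_0$ is small, the preceding construction applies to both components of $\{|z|\ge\varepsilon\}$. It takes time $O(L^2/h)$ and costs $O(h)$.

It remains to pass from $-\varepsilon$ to $\varepsilon$. Use the pulse $v(t)=\pm(a-\eta|t|)_+$, with the sign chosen so that $\chi(v)\asymp|v|^p$. As $\dot z=\chi(v)+O(|v||z|)$, its endpoint is
\[
-\big(1+O(a^2)\big)\varepsilon+\big(1+O(a^2)\big)\int\chi(v)\,dt,\qquad\text{where}\quad\int\chi(v)\,dt\asymp a^{p+1}.
\]
By the intermediate value theorem, the endpoint equals $\varepsilon$ for some $a=O(h^{1/3})$. The pulse takes time $O(a)$ and costs $O(a^3)=O(h)$.

For small $h$, all these trajectories stay in $K$ and are admissible by Lemma~\ref{lem:nf}(ii). Their total cost is $O(h)$. Their total duration is $O(h^{-1-2m/3})$ if $m>0$, and $O(h^{-1}\log^2(1/h))$ if $m=0$. Since $\Sigma_\tau$ is nonincreasing, the upper bounds follow.
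\end{proof}

\noindent\textbf{Entropy flow into one compartment.} For the port $g=(1,0)^\top$ used in \cite{MPSWF}, one finds $X=(1,1)^\top$. There is no neutral equilibrium, and Theorem~\ref{thm:plane} returns the classical order $1/\tau$.

\medskip
\noindent\textbf{Control by a pump.} For \eqref{eq:heat} the retraction is $z=e^{-\vartheta B}\zeta$, and
\[
\dot z=v\cosh\vartheta\;Bz+\tfrac12v^2e^{-\vartheta B}e_1 .
\]
Thus $X(z)=Bz$ and $Y(z,0)=\frac12e_1$. Every pair $(A,b)$ allowed in Assumption~\ref{as:sink} is realized up to similarity, and \eqref{eq:sign} holds with a linear chart $w$. Let $K$ be a sufficiently large ball.

For $n=2$ and $B=-\kappa<0$, the neutral equilibrium has temperature $1$. Heating from temperature $\frac12$ to temperature $20$ costs
\begin{equation}\label{eq:ex}
\Sigma_\tau\sim\frac4{\kappa^2}\,\frac{(\log\tau)^2}{\tau}.
\end{equation}
The reverse transition is impossible, because $z$ cannot pass from positive to negative values.

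For $n=3$ and $B=\left(\begin{smallmatrix}-\kappa&-1\\1&-\kappa\end{smallmatrix}\right)$, the orbits of $X$ are spirals and $r=0$. Formula \eqref{eq:ex} then holds, in both directions, for any two non-neutral equilibria on different spirals. However close the two are to each other, for long horizons the optimal transition travels towards $x_*$ and back.

\medskip
\noindent\textbf{Degenerate ports.} Let $n=2$ and use the coordinates $\vartheta$ and $\varrho=\log(H/2)$. The drift conserves $\varrho$. Given integers $q\ge1$ and $p\ge2$, take
\[
g=\partial_\vartheta+\Pi\,\partial_\varrho,\qquad\Pi=\varrho^q+\vartheta^{p-1}.
\]
Then $z_\vartheta=-\Pi z_\varrho$, so that $\dot z=v\cosh\vartheta\;z_\varrho\,\Pi$. With $z=\varrho$ on $\calT$, this gives $X(z)=z^q$. On the curve $z=0$ we have $\varrho=O(\vartheta^p)$, and hence $\chi(v)=2^{1-p}v^p(1+O(v))$. Thus every rate in Theorem~\ref{thm:plane} occurs for the heat exchanger. For example, $(q,p)=(2,2)$ gives $\tau^{-1/3}$, and $(q,p)=(2,3)$ gives $\tau^{-3/11}$.

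\section{Discussion and conclusion}

For an IPHS with one transversal input and a compact state constraint, the $1/\tau$ law can hold only for a set of targets of dimension at most one. Near a nondegenerate attracting neutral equilibrium, the spectrum of the quasi-static field and the defect decide whether a regular pair can still be connected with vanishing entropy production. When it can, the price is a factor $(\log\tau)^2$, and the manifold turnpike of \cite{MPSWF} sharpens to a turnpike at a single point.

Several cases are not settled here. They include non-regular pairs, part (b) of Theorem~\ref{thm:main} without condition \eqref{eq:sign}, and exact rates for $n\ge3$ when $X$ has saddles or periodic orbits. Removing the state constraint and allowing several irreversible processes, as in \cite{PSWFM}, also remain open.

\appendix
\section*{Appendix -- Proof of Lemma~\ref{lem:nf}}

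By transversality, $(p,s)\mapsto\exp(sg)(p)$ is a diffeomorphism from a neighborhood of $\calT\times\{0\}$ onto a neighborhood of $\calT$. Let $z$ be the first component of its inverse. Then $Dz\,g=0$, and $z$ is the identity on $\calT$. Since $v_x^\top g\ne0$, the pair $(z,v)$ is a coordinate system on a possibly smaller neighborhood.

Along solutions we have $\dot z=v\,Dz\,f$. On $\calT$, the map $Dz$ is the projection onto the tangent space along $g$, so $Dz\,f=X$ there. Taylor's formula in $v$ gives $Dz\,f=X(z)+vY(z,v)$, which is \eqref{eq:nf}. All these constructions preserve analyticity.

(i) Since $K$ and $\mathbb U$ are compact, $|\dot v|\le M$ along all transitions, for some $M>0$. Suppose that $|v(t)|=a$. As $v(0)=0$, we have $t\ge a/M$, and
\[
\sigma\ge\int_0^{a/M}(a-Mt')^2\,dt'=\frac{a^3}{3M}.
\]
This is the bound on $v$. By compactness, a point of $K$ at which $|v|$ is small enough lies in any prescribed neighborhood of $K\cap\calT$. The other assertions follow.

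(ii) For small $\eta$, the set $K'\times[-\eta,\eta]$ lies in the range of the coordinates, and $|v_x^\top g|\ge c$ on it. The control
\[
u=\frac{\dot v-v\,v_x^\top f}{v_x^\top g}
\]
produces the prescribed $v$, while \eqref{eq:nf} holds for every control. Since $|u|\le C\eta$, this control takes values in $\mathbb U$ when $\eta$ is small. \qed

\end{document}
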